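\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{comment}{Comment}
\newtheorem{algo}{Algorithm}
\newtheorem{assumptionA}{A.\!\!}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\begin{document}

\title[Iterated Post-$L_2$-Boosting: A Short Proof]{A Short Proof of the Rate of Convergence of Iterated Post-$L_2$-Boosting in High-Dimensional Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{footnotesize}
\textbf{Abstract.}
Iterated post-$L_2$-Boosting selects regressors greedily and refits by least squares once every $M$ steps. Kueck, Luo, Spindler and Wang showed that it attains the Lasso rate, up to a factor $\log n$, in approximately $s$-sparse models without a beta-min condition. We give a self-contained proof of their theorem that takes about one page. It rests on one deterministic inequality, by which the excess training loss contracts from each refit to the next. The proof has no case distinctions, and the noise enters only in its last step. It gives an explicit finite-sample bound and enlarges the admissible refitting period from $M=O(\sqrt s)$ to $M=O(s)$. We also derive from it the asymptotic normality of the double selection estimator of a treatment effect.
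\par
\end{footnotesize}

\section{Introduction}\label{sec:intro}

$L_2$-Boosting is an inexpensive alternative to Lasso for choosing among many control variables. To use it for inference on a treatment effect, one needs to know that it estimates the nuisance functions fast enough. The main theorem of \citet{KLSW}, their Theorem~1, provides this guarantee for iterated post-$L_2$-Boosting ($\mathtt{I}$-$\mathtt{pBA}$), which refits on the selected variables after every $M$ steps. With $n$ observations, $p$ regressors, sparsity $s$ and $M=O(\sqrt s)$, the squared error after order $s\log n$ steps is $O(s\log(p\vee n)\log(n)/n)$. Their rate for orthogonal $L_2$-Boosting ($\mathtt{oBA}$) is the case $M=1$, and their inference results are built on these rates.

In this paper, we give a short proof of that theorem. The original proof follows the part of the signal that is orthogonal to the selected variables, and argues by contradiction. It separates epochs (the periods between refits) with large steps from those with small steps. It then groups the epochs and makes a second case distinction. Noise terms have to be controlled at both levels. We follow the excess training loss instead, and we compare each iterate with the refit that \emph{ends} its epoch. If the loss falls by $D$ during an epoch, two facts are immediate. First, one of the $M$ steps gains at most $D/M$, so the residual at that step has inner product at most $\sqrt{D/M}$ with every regressor. Second, by Pythagoras, this residual lies within $\sqrt D$ of the refitted one. Together these facts bound the remaining excess loss by a multiple of $(s/M+1)D$, which gives geometric decay.

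Boosting for regression goes back to \citet{Friedman} and \citet{BY}, and \citet{Buhlmann} proved its consistency in high dimensions. In signal processing it is the matching pursuit of \citet{MZ}, who also discuss refitting. For $M=1$, short proofs of geometric decay are known: see \citet{SSZ} and \citet{EKDN}, the latter extending \citet{DK}. From this work we take the use of the excess loss and the completion of the square in \eqref{eq:square} below. Still for $M=1$, \citet{Zhang} shows that $O(s)$ steps suffice, and \citet{IL} and \citet{Stankewitz} study data-driven stopping. The argument for $M=1$ needs a residual that is orthogonal to the selected variables. In $\mathtt{I}$-$\mathtt{pBA}$ it therefore applies to one step in $M$, and after order $s\log n$ steps it yields only a factor $n^{-c/M}$, which is not enough when $M$ grows. Related algorithms are studied by \citet{Xu}, where $M$ variables are selected from a single refitted residual, by \citet{CP}, who mix greedy steps with gradient steps on the selected variables, and by \citet{LSK}, whose restricted $L_2$-Boosting admits new variables only occasionally. For $\mathtt{I}$-$\mathtt{pBA}$ with growing $M$, we know of no proof other than that of \citet{KLSW}. Like them, we test a residual against the unselected part of the signal. Our contribution is the comparison with the closing refit in Lemma~\ref{lem:epoch}.

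Section~\ref{sec:boosting} defines the algorithm. Section~\ref{sec:main} states the rates of convergence and their consequence for treatment effects, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app:proofs}. They use no result from the papers cited above.

\section{Iterated Post- and Orthogonal $L_2$-Boosting}\label{sec:boosting}

For $a,b\in\mathbb R^n$, let $\ip ab=n^{-1}\sum_i a_ib_i$ and $\|a\|_n^2=\ip aa$. We write $\|v\|$ for the Euclidean norm and $\|v\|_0$ for the number of non-zero entries of $v$. Consider the regression model
\[
Y=X\beta+r+\varepsilon,
\]
where $r$ is an approximation error, $\varepsilon$ is noise, and the columns $X_1,\dots,X_p$ of the design matrix satisfy $\|X_j\|_n=1$.

\begin{algo}[$\mathtt{I}$-$\mathtt{pBA}$ with period $M$]\label{alg}
Start from $\beta^0=0$. For $m=0,1,\dots$:
\begin{enumerate}
\item Compute $U^m:=Y-X\beta^m$ and choose $j^m$ to maximize $|\ip{U^m}{X_j}|$ over $j$. Set $g_m:=\ip{U^m}{X_{j^m}}$ and $T^{m+1}:=\{j^0,\dots,j^m\}$.
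\item If $m\notin\{M,2M,\dots\}$, set $\beta^{m+1}:=\beta^m+g_me_{j^m}$, where $e_j$ is the $j$th unit vector.
\item If $m\in\{M,2M,\dots\}$, let $\beta^{m+1}$ minimize $\|Y-Xv\|_n$ over all $v$ supported on $T^{m+1}$.
\end{enumerate}
\end{algo}

For centered columns, step (1) selects the regressor with the largest absolute correlation with $U^m$. Ties may be broken arbitrarily. For $M=1$ the algorithm is $\mathtt{oBA}$, because the step $m=0$ is itself a least squares fit.

We call $M+1,2M+1,\dots$ the \emph{refit times}. The vector $\beta^m$ is supported on $T^m$, so $\|\beta^m\|_0\le m$. Moreover,
\begin{align}
\|U^{m+1}\|_n^2&\le\|U^m\|_n^2-g_m^2&&\text{for all } m\ge0,\label{eq:descent}\\
\ip{U^t}{X_j}&=0&&\text{for all refit times $t$ and all } j\in T^t.\label{eq:normal}
\end{align}
Indeed, the update in step (2) gives equality in \eqref{eq:descent}, and it is one of the candidates in step (3). The equations \eqref{eq:normal} are the normal equations of step (3).

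\section{Main Results}\label{sec:main}

\subsection{Rates of Convergence}\label{sec:rates}

The integers $p,s,M\ge1$ may depend on $n$. The level $\alpha\in(0,1)$ and the positive constants $\sigma$, $C_r$, $K$, $c_\phi$, $C_\phi$, $C_M$, $K_M$, $C_{m^*}$ do not, and $\precsim$ hides a factor that depends only on them. The following conditions are the parts of Assumptions 1--3 of \citet{KLSW} that we need.

\begin{assumption}[Approximate Sparsity]\label{as:AS}
$\|\beta\|_0\le s$, $\ \|r\|_n^2\le C_rs\log(2p/\alpha)/n$ and $\|X\beta\|_n^2\le n^{K-1}$.
\end{assumption}

\begin{assumption}[Sparse Eigenvalues]\label{as:SE}
For some $M_n\ge C_Ms\log n$,
\[
c_\phi\|v\|^2\le\|Xv\|_n^2\le C_\phi\|v\|^2\qquad\text{whenever }\|v\|_0\le M_n.
\]
\end{assumption}

\begin{assumption}[Tails]\label{as:tail}
With probability at least $1-\alpha$,
\[
\max_{j\le p}|\ip{X_j}{\varepsilon}|\le\lambda_n:=2\sigma\sqrt{\log(2p/\alpha)/n}.
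\]
\end{assumption}

Since the columns have unit norm, $c_\phi\le1\le C_\phi$.

\begin{theorem}[Convergence of $\mathtt{I}$-$\mathtt{pBA}$]\label{thm:pba}
Let Assumptions \ref{as:AS}--\ref{as:tail} hold, and let $M\le K_Ms$ and $\log n\ge K_M+2$. Put $m^*:=kM+1$ with $k:=\lceil C_{m^*}s\log(n)/M\rceil$, where
\begin{equation}\label{eq:const}
C_M-1\ge C_{m^*}\ge C_0:=\frac{K(2+3C_\phi K_M)}{c_\phi}.
\end{equation}
Then, on the event in Assumption \ref{as:tail},
\begin{equation}\label{eq:finite}
\sqrt{c_\phi}\,\|\beta^{m^*}-\beta\|\le\|X(\beta^{m^*}-\beta)\|_n\le\frac1{\sqrt n}+2\|r\|_n+2\lambda_n\sqrt{\frac{m^*+s}{c_\phi}}.
\end{equation}
In particular, with probability at least $1-\alpha$,
\begin{equation}\label{eq:rate}
\|X(\beta^{m^*}-\beta)\|_n^2\precsim\frac{s\log(p\vee n)\log n}{n}
\quad\text{and}\quad
\|\beta^{m^*}-\beta\|^2\precsim\frac{s\log(p\vee n)\log n}{n}.
\end{equation}
\end{theorem}

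\begin{comment}\label{com:full}
Theorem \ref{thm:pba} contains Theorem 1 of \citet{KLSW}, including its range of stopping times. That theorem asserts \eqref{eq:rate} for large $n$ when $M\le K_M\sqrt s$ and
\begin{equation}\label{eq:their}
C_M-1\ge C_{m^*}\ge1+\left\lceil K\Big/\min\left(\frac12,\frac{c_\phi^2}{16C_\phi K_M^2},\frac{c_\phi^2}{64C_\phi}\right)\right\rceil.
\end{equation}
The right-hand side is at least $16KC_\phi c_\phi^{-2}(2\vee K_M)^2$, whereas $C_0\le4KC_\phi c_\phi^{-2}(2\vee K_M)$. Hence \eqref{eq:their} implies \eqref{eq:const}, and even $C_{m^*}\ge2C_0$. Their growth condition $s\log(n)\log(2p/\alpha)/n\to0$ and their condition on $\|\varepsilon\|_n^2$ are not needed.
\end{comment}

\begin{comment}
With $M=s$, the rate is reached with $O(\log n)$ refits, while the restriction $M\le K_M\sqrt s$ calls for at least order $\sqrt s\log n$ refits. The theorem does not cover ordinary post-$L_2$-Boosting, which refits only once.
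\end{comment}

The choice $M=K_M=1$ gives the next result. It contains Theorem 2 of \citet{KLSW}, whose condition on $C_{m^*}$ is \eqref{eq:their} with $K_M=1$.

\begin{theorem}[Convergence of $\mathtt{oBA}$]\label{thm:oba}
Let Assumptions \ref{as:AS}--\ref{as:tail} hold, and let $\log n\ge3$ and $C_M-1\ge C_{m^*}\ge K(2+3C_\phi)/c_\phi$. Then $\mathtt{oBA}$, stopped at $m^*:=\lceil C_{m^*}s\log n\rceil+1$, satisfies \eqref{eq:finite} and \eqref{eq:rate} with probability at least $1-\alpha$.
\end{theorem}

\subsection{Inference for Treatment Effects}\label{sec:inference}

\citet{KLSW} obtain inference with many controls (their Theorem 3) by inserting the rates into the proof of \citet{BCH}. To keep this application self-contained as well, we derive it directly, following the decomposition in the latter paper. The model is
\begin{align*}
y_i&=d_i\alpha_0+x_i^\intercal\beta+r_{1,i}+\xi_i,&\mathbb E[\xi_i\mid d_i,x_i]&=0,\\
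d_i&=x_i^\intercal\gamma+r_{2,i}+\nu_i,&\mathbb E[\nu_i\mid x_i]&=0.
\end{align*}
As in \citet{BCH}, the approximation errors $r_{1,i},r_{2,i}$ are functions of $x_i$ and the treatment effect $\alpha_0$ is bounded. The design may be random. In that case Assumptions \ref{as:AS} and \ref{as:SE} are to hold almost surely, and the algorithm and the assumptions refer to the columns rescaled to unit norm.

Run Algorithm \ref{alg} for $m^*$ steps, once with response $d=(d_i)$ and once with response $Y=(y_i)$. Let $\hat I$ be the union of the two selected sets, possibly enlarged by $O(s\log n)$ other variables. The double selection estimator $\check\alpha$ is the coefficient of $d$ in the least squares regression of $Y$ on $d$ and $(X_j)_{j\in\hat I}$. Let $\tilde\xi$ be the residual of this regression. Let $\hat\nu:=d-X\hat\gamma$, where $\hat\gamma$ is either the Boosting estimate or the least squares estimate on $\hat I$. With products of vectors taken entrywise, put
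\[
\hat\sigma_n^2:=\frac{n}{n-|\hat I|-1}\cdot\frac{\|\hat\nu\tilde\xi\|_n^2}{\|\hat\nu\|_n^4}.
\]

\begin{assumptionA}\label{A1}
The observations $(y_i,d_i,x_i)$ are independent. Both $(\beta,r_1)$ and $(\gamma,r_2)$ satisfy Assumption \ref{as:AS}.
\end{assumptionA}
\begin{assumptionA}\label{A2}
Assumption \ref{as:SE} holds with $C_M$ sufficiently large.
\end{assumptionA}
\begin{assumptionA}\label{A3}
For every sufficiently small $\alpha$, both $\xi$ and $\nu$ satisfy Assumption \ref{as:tail}.
\end{assumptionA}
\begin{assumptionA}\label{A4}
There are constants $q>4$ and $c,C>0$ such that $\mathbb E[|\xi_i|^q+|\nu_i|^q]\le C$ and such that $\mathbb E[\xi_i^2\mid d_i,x_i]$ and $\mathbb E[\nu_i^2\mid x_i]$ lie in $[c,C]$. Further, $s^2\log^2(p\vee n)\log^2(n)/n\to0$.
\end{assumptionA}

\begin{theorem}[Double Selection]\label{thm:inference}
Let $M$ and $m^*$ be as in Theorem \ref{thm:pba}, with $C_{m^*}\ge2C_0$. Along any sequence of data generating processes satisfying A.\ref{A1}--A.\ref{A4},
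\[
\hat\sigma_n^{-1}\sqrt n(\check\alpha-\alpha_0)\to_D N(0,1).
\]
\end{theorem}

\begin{comment}
By Comment \ref{com:full}, every $m^*$ allowed by \eqref{eq:their} is covered. The second growth condition in Assumption A.4(ii) of \citet{KLSW}, which involves $n^{2/q}$, is not needed.
\end{comment}

\section{Conclusion}\label{sec:conclusion}

The rate of convergence of iterated post-$L_2$-Boosting follows from the descent property \eqref{eq:descent} and the normal equations \eqref{eq:normal}, once each epoch is compared with the refit that ends it. The argument covers all refitting periods up to order $s$ and is sufficient for inference after double selection. We have not revisited the data-driven stopping rule or the instrumental variable application of \citet{KLSW}, which are separate statements that build on the theorem proved here.

\appendix
\section{Proofs}\label{app:proofs}

Write $u:=Y-X\beta=r+\varepsilon$ and define the excess training loss
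\[
\Delta_m:=\|U^m\|_n^2-\|u\|_n^2.
\]
By \eqref{eq:descent}, $\Delta_m$ is non-increasing. It may be negative, and no step below depends on its sign.

\begin{lemma}[Contraction over One Epoch]\label{lem:epoch}
Let $\|\beta\|_0\le s$, let Assumption \ref{as:SE} hold and put $B:=2(s/M+C_\phi)$. For every refit time $t$ with $t+s\le M_n$,
\[
\Delta_t\le\frac{B}{B+c_\phi}\,\Delta_{t-M}.
\]
\end{lemma}

\begin{proof}
Let $D:=\Delta_{t-M}-\Delta_t$. By \eqref{eq:descent}, some $m\in\{t-M,\dots,t-1\}$ has $g_m^2\le D/M$. By \eqref{eq:normal}, the vector $U^m-U^t=X(\beta^t-\beta^m)$ is orthogonal to $U^t$, so
\[
\|U^m-U^t\|_n^2=\|U^m\|_n^2-\|U^t\|_n^2\le D.
\]
Let $h:=\beta-\beta^t$, and obtain $b$ from $h$ by setting the coordinates in $T^t$ to zero. Outside $T^t$ the vectors $h$ and $\beta$ agree, so $\|b\|_0\le s$. Also $\|b\|\le\|h\|$ and $\|h\|_0\le t+s$. Using \eqref{eq:normal}, the choice of $j^m$ and Assumption \ref{as:SE}, we obtain
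\begin{align*}
\ip{U^t}{Xh}=\ip{U^t}{Xb}&=\ip{U^m}{Xb}+\ip{U^t-U^m}{Xb}\\
&\le|g_m|\,\|b\|_1+\sqrt D\,\|Xb\|_n\\
&\le\bigl(\sqrt{s/M}+\sqrt{C_\phi}\bigr)\sqrt D\,\|b\|\le\sqrt{BD}\,\|h\|.
\end{align*}
Since $u=U^t-Xh$, it follows that
\begin{equation}\label{eq:square}
\Delta_t=2\ip{U^t}{Xh}-\|Xh\|_n^2\le2\sqrt{BD}\,\|h\|-c_\phi\|h\|^2\le\frac{BD}{c_\phi}.
\end{equation}
Thus $c_\phi\Delta_t\le B(\Delta_{t-M}-\Delta_t)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pba}]
Since $M+1+s\le(K_M+2)s\le s\log n$, we have
\begin{equation}\label{eq:size}
m^*+s\le(C_{m^*}+1)s\log n\le M_n.
\end{equation}
Lemma \ref{lem:epoch} therefore applies at $t=M+1,\dots,kM+1$ and gives $\Delta_{m^*}\le\theta\Delta_1\le\theta\Delta_0$, where
\[
\theta:=\Bigl(1-\frac{c_\phi}{B+c_\phi}\Bigr)^k\le\exp\Bigl(-\frac{c_\phi\,kM}{(2+3C_\phi K_M)\,s}\Bigr)\le n^{-K}.
\]
Here we used $B+c_\phi\le2s/M+3C_\phi\le(2+3C_\phi K_M)s/M$ and $kM\ge C_0s\log n$.

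It remains to pass from the loss to the error. On the event in Assumption \ref{as:tail}, every $v$ with $\|v\|_0\le M_n$ satisfies
\begin{equation}\label{eq:noise}
|\ip{\varepsilon}{Xv}|\le\lambda_n\|v\|_1\le\lambda_n\sqrt{\|v\|_0/c_\phi}\;\|Xv\|_n.
\end{equation}
Put $V^m:=X(\beta-\beta^m)$ and $\rho:=\|r\|_n+\lambda_n\sqrt{(m^*+s)/c_\phi}$. Then $\Delta_m=\|V^m\|_n^2+2\ip u{V^m}$, and \eqref{eq:noise} gives $|\ip u{V^m}|\le\rho\|V^m\|_n$ for $m\le m^*$. As $\theta\le1$,
\[
\bigl(\|V^{m^*}\|_n-\rho\bigr)^2\le\Delta_{m^*}+\rho^2\le\theta\Delta_0+\rho^2\le\bigl(\sqrt\theta\,\|V^0\|_n+\rho\bigr)^2.
\]
Hence $\|V^{m^*}\|_n\le\sqrt\theta\,\|X\beta\|_n+2\rho\le n^{-1/2}+2\rho$. This is the second inequality in \eqref{eq:finite}, and the first is Assumption \ref{as:SE}. Finally, \eqref{eq:rate} follows from \eqref{eq:finite}, \eqref{eq:size}, the bound on $\|r\|_n$ and $\log(2p/\alpha)\precsim\log(p\vee n)$.
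\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oba}]
Apply Theorem \ref{thm:pba} with $M=K_M=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inference}]
Put $\delta:=\sqrt{s\log(p\vee n)\log(n)/n}$. Then $n^{-1/2}=O(\delta)$, and $\delta=o(n^{-1/4})$ by A.\ref{A4}. Let $f_1:=X\beta+r_1$ and $f_2:=X\gamma+r_2$. Let $P$ be the orthogonal projection onto the span of $(X_j)_{j\in\hat I}$, and let $Q:=I-P$. We have $|\hat I|+s=O(s\log n)$, so $|\hat I|+s\le M_n$ by A.\ref{A2}.

\emph{Step 1: remainders.} Theorem \ref{thm:pba} applies to the response $d$. It also applies to the response $Y/(1+|\alpha_0|)$, with $(2s,C_{m^*}/2)$ in place of $(s,C_{m^*})$, because
\[
Y=X(\alpha_0\gamma+\beta)+(\alpha_0r_2+r_1)+(\alpha_0\nu+\xi).
\]
Rescaling the response does not change the selected variables. Both Boosting fits lie in the range of $P$, and $\alpha$ can be taken arbitrarily small. Hence $\|Qf_2\|_n$ and $\|Q(\alpha_0f_2+f_1)\|_n$ are $O_P(\delta)$. Next, apply \eqref{eq:noise} with $Xv=P\varepsilon$, for $\varepsilon=\nu$ and for $\varepsilon=\xi$. Altogether,
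\begin{equation}\label{eq:small}
\|Qf_1\|_n+\|Qf_2\|_n+\|P\nu\|_n+\|P\xi\|_n=O_P(\delta).
\end{equation}
The vector $Qf_1-r_1=X\beta-Pf_1$ has norm $O_P(\delta)$ and equals $Xv$ for some $v$ with $\|v\|_0\le|\hat I|+s$. By \eqref{eq:noise}, its inner product with $\nu$ is $O_P(\delta^2)$. Also, $\mathbb E[\ip\nu{r_1}^2]\le C\,\mathbb E\|r_1\|_n^2/n=O(\delta^4)$ by independence. The same reasoning applies to $\xi$ and $f_2$, so
\begin{equation}\label{eq:cross}
|\ip\nu{Qf_1}|+|\ip\xi{Qf_2}|=O_P(\delta^2).
\end{equation}

\emph{Step 2: normality.} Partialling out gives $\check\alpha-\alpha_0=\ip{Qd}{f_1+\xi}/\|Qd\|_n^2$. By \eqref{eq:small} and \eqref{eq:cross}, $\|Qd-\nu\|_n=\|Qf_2-P\nu\|_n=O_P(\delta)$ and
\begin{align*}
\ip{Qd}{f_1+\xi}-\ip\nu\xi&=\ip{Qf_2}{Qf_1}+\ip{Qf_2}{\xi}+\ip\nu{Qf_1}-\ip{P\nu}{P\xi}\\
&=O_P(\delta^2)=o_P(n^{-1/2}).
\end{align*}
By A.\ref{A4}, $a_n:=\mathbb E\|\nu\|_n^2\in[c,C]$, $\ b_n:=\mathbb E\|\nu\xi\|_n^2\in[c^2,C^2]$ and $\mathbb E|\nu_i\xi_i|^{q/2}\le C$, where $q/2>2$. The weak law of large numbers gives $\|\nu\|_n^2=a_n+o_P(1)$ and $\|\nu\xi\|_n^2=b_n+o_P(1)$. The variables $\nu_i\xi_i$ are independent and centered, so Lyapunov's central limit theorem yields $a_nb_n^{-1/2}\sqrt n(\check\alpha-\alpha_0)\to_D N(0,1)$.

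\emph{Step 3: variance.} For either choice of $\hat\gamma$, we have shown that $\|\hat\nu-\nu\|_n=O_P(\delta)$. Since $\tilde\xi-\xi=Qf_1-P\xi-(\check\alpha-\alpha_0)Qd$, also $\|\tilde\xi-\xi\|_n=O_P(\delta)$. Bounded fourth moments give $\|\nu\|_\infty+\|\xi\|_\infty=O_P(n^{1/4})$, and hence $\|\hat\nu\|_\infty\le\|\nu\|_\infty+\sqrt n\,\|\hat\nu-\nu\|_n=O_P(n^{1/4})$. Therefore
\[
\|\hat\nu\tilde\xi-\nu\xi\|_n\le\|\hat\nu\|_\infty\|\tilde\xi-\xi\|_n+\|\xi\|_\infty\|\hat\nu-\nu\|_n=O_P(n^{1/4}\delta)=o_P(1).
\]
As $|\hat I|=o(n)$, we obtain $\hat\sigma_n^2=b_n/a_n^2+o_P(1)$, and Slutsky's lemma completes the proof.
\end{proof}

\end{document}
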